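# A short proof of the smoothness of low order ANOVA terms in two-stage stochastic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider integrands of two-stage stochastic mixed-integer programs that are linear-quadratic on the cells of a polyhedral partition of $\mathbb R^d$, $d\ge 3$. A theorem of Leövey and Römisch (Math. Program. 190 (2021), 361–392) states that their first and second order ANOVA terms are continuously differentiable and belong to a mixed Sobolev space. It assumes primal and dual feasibility, finitely many integer decisions, a sufficiently regular product density with finite fourth moments, and a geometric condition on the cells. We prove the theorem by applying one consequence of the divergence theorem twice. The same proof covers discontinuous piecewise linear-quadratic functions if, in addition, the faces of codimension two satisfy a transversality condition.

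## 1 Introduction

The near-optimal error bounds for randomized Quasi-Monte Carlo (QMC) methods require mixed first derivatives, which the integrands of two-stage stochastic programs usually lack. Integration with respect to some of the variables can restore such derivatives. Griebel, Kuo and Sloan [2] used this effect to prove smoothness of ANOVA terms of functions with a kink along one smooth hypersurface, and jumps along such a hypersurface are treated in [3]. In two-stage models the singularities lie on many intersecting hyperplanes. Leövey and Römisch studied this situation in [5] for linear recourse and in [6] for mixed-integer recourse.

The purpose of this paper is to give a short proof of the main result of [6], its Theorem 1. The original proof integrates out one variable at a time. It follows the cells met by a moving line, and it needs separate arguments at the points where this family of cells changes. The analysis is then repeated for projected polyhedra, using a description of their faces. Weak second derivatives are finally obtained from a Lipschitz estimate along lines.

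We integrate out all the relevant variables at once. By the divergence theorem, a derivative of the marginal of a weighted polyhedron is a linear combination of marginals of the polyhedron and of its facets. All these terms have the form we started from, so the same formula gives the second derivatives together with their bounds. None of the three steps described above is needed, and we use no result of [6].

The idea behind the formula is classical. De Boor and Höllig [1] derived recurrence relations for unweighted projections of convex polyhedra from Stokes' theorem. Uryas'ev [8] expressed derivatives of probability functions by volume and surface integrals. Our contribution is a weighted version that can be iterated under the assumptions of [6], and its application to the ANOVA decomposition.

Sections 2 and 3 contain the setting, and Sect. 4 contains the proof. Our Theorem 1 has two cases. Case (a) is the theorem of [6], with the weakest interpretation of its geometric condition. Case (b) admits jumps. In Sect. 5 we show that case (b) applies to terms of order at most $d-2$ under each of the two stronger forms of the geometric condition that appear in [6].

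## 2 Two-stage stochastic mixed-integer programs

The model is
$$
\min\Big\{\int_{\mathbb R^d}f_x(\xi)\rho(\xi)\,d\xi : x\in X\Big\},\qquad f_x(\xi)=\langle c,x\rangle+\Phi\big(q(\xi),h(\xi)-T(\xi)x\big). \tag{1}
$$
Here $\rho$ is a probability density, $q=(q_1,q_2)$, $h$ and $T$ depend affinely on $\xi$, and
$$
\Phi(q,t)=\inf\big\{\langle q_1,y_1\rangle+\langle q_2,y_2\rangle : W_1y_1+W_2y_2\le t,\ y_1\in\mathbb R^{m_1},\ y_2\in\mathbb Z^{m_2}\big\}\quad(t\in\mathbb R^r).
$$
We fix $x\in X$ and write $t(\xi)=h(\xi)-T(\xi)x=t_0+H\xi$. In terms of the closed convex cone $\mathcal K=W_1(\mathbb R^{m_1})+\mathbb R^r_+$, the feasible integer decisions form the set $Z(t)=\{z\in\mathbb Z^{m_2}:t-W_2z\in\mathcal K\}$. We number the assumptions as in [6].

**(A1)** $W_1$ and $W_2$ are rational matrices.

**(A2)** The union of the sets $Z(t(\xi))$, $\xi\in\mathbb R^d$, is finite.

**(A3)** For every $\xi\in\mathbb R^d$ the set $Z(t(\xi))$ is nonempty, and there is $\lambda\in\mathbb R^r_-$ with $W_1^\top\lambda=q_1(\xi)$ and $W_2^\top\lambda=q_2(\xi)$.

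We shall not use (A1). In [6] the union in (A2) is taken over all feasible right-hand sides, which is a stronger requirement.

We call a Borel function $f:\mathbb R^d\to\mathbb R$ *piecewise linear-quadratic* if
$$
f=p_\nu\quad\text{on }\operatorname{int}Q_\nu\qquad(\nu\in\mathcal N), \tag{2}
$$
where $\mathcal N$ is finite, the $p_\nu$ are polynomials of degree at most two, and the *cells* $Q_\nu$ are $d$-dimensional convex polyhedra that cover $\mathbb R^d$ and have disjoint interiors. As in [6, Theorem 1], a representation of this form is part of the hypotheses, and the geometric condition refers to it. Cells of lower dimension have been discarded, since the others already cover $\mathbb R^d$.

Although $\Phi$ is discontinuous in general, feasibility on all of $\mathbb R^d$ with finitely many integer decisions rules out jumps of $f_x$. This observation is needed only for case (a) of Theorem 1.

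**Lemma 1** *If (A2) and (A3) hold, then $f_x$ is continuous.*

*Proof* Given $\xi$, choose $z_n\in Z(t(n\xi))$ for $n\in\mathbb N$. Then $H\xi+(t_0-W_2z_n)/n\in\mathcal K$. The sequence $(z_n)$ is bounded, so $H\xi\in\mathcal K$. Hence $t(\xi')-t(\xi)\in\mathcal K$ for all $\xi,\xi'$, and $Z=Z(t(\xi))$ does not depend on $\xi$. For $z\in Z$ put
$$
\phi_z(\xi,\xi')=\inf\{\langle q_1(\xi),y_1\rangle:W_1y_1\le t(\xi')-W_2z\}.
$$
This function is finite by feasibility and weak duality. It is concave in $\xi$ and convex in $\xi'$. A finite concave-convex function on $\mathbb R^d\times\mathbb R^d$ is continuous [7, Theorem 35.1]. Therefore $f_x(\xi)=\langle c,x\rangle+\min_{z\in Z}\big(\langle q_2(\xi),z\rangle+\phi_z(\xi,\xi)\big)$ is continuous. □

## 3 ANOVA decomposition and mixed Sobolev space

Let $\mathfrak D=\{1,\dots,d\}$. The distribution is subject to two conditions.

**(A4)** $\int_{\mathbb R^d}\|\xi\|^4\rho(\xi)\,d\xi<\infty$.

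**(A5)** $\rho(\xi)=\prod_{k\in\mathfrak D}\rho_k(\xi_k)$, where each $\rho_k$ is a continuously differentiable probability density, and $\rho_k$ and $\rho_k'$ are bounded.

Positivity of the $\rho_k$, which is also assumed in [6], is not needed.

For $u\subseteq\mathfrak D$ we write $-u=\mathfrak D\setminus u$, $\xi^u=(\xi_k)_{k\in u}\in\mathbb R^u$ and $\rho_u(\xi^u)=\prod_{k\in u}\rho_k(\xi_k)$. The ANOVA projections and the ANOVA terms of $f$ are (see [4])
$$
P_{-u}f(\xi^u)=\int_{\mathbb R^{-u}}f(\xi^u,\zeta)\rho_{-u}(\zeta)\,d\zeta,\qquad f_u=\sum_{w\subseteq u}(-1)^{|u|-|w|}P_{-w}f. \tag{3}
$$
One has $f=\sum_{u\subseteq\mathfrak D}f_u$, and $|u|$ is called the order of $f_u$.

We use $D_j$ and $D^\alpha$ for both classical and weak partial derivatives. Let $\mathcal L_{2,\rho}(\mathbb R^d)$ be the space of functions that are square integrable with weight $\rho$. The mixed Sobolev space $\mathcal W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}(\mathbb R^d)$ consists of all $f$ with $D^\alpha f\in\mathcal L_{2,\rho}(\mathbb R^d)$ for every $\alpha\in\{0,1\}^d$.

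## 4 ANOVA terms of two-stage mixed-integer integrands

The geometric condition of [6] excludes faces whose affine hull is parallel to a coordinate axis. We impose it on facets only.

**(A6)** The normal vector of each facet of each cell has no zero component.

Fix a nonempty set $u\subseteq\mathfrak D$. For $v\subseteq-u$ we denote the points of $\mathbb R^u\times\mathbb R^v$ by $(\eta,\zeta)$. A polyhedron in this space is *$u$-transversal* if $(\eta,\zeta)\mapsto\eta$ maps its affine hull onto $\mathbb R^u$. In particular, a hyperplane with normal $g$ is $u$-transversal if and only if $g_k\ne0$ for some $k\in v$.

A function has *quadratic growth* if its modulus is bounded by a multiple of $1+\|\cdot\|^2$. For a full-dimensional convex polyhedron $Q\subseteq\mathbb R^u\times\mathbb R^v$ and a continuous function $p$ of quadratic growth on $\mathbb R^u\times\mathbb R^v$, we define the *marginal*
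$$
M(Q,p)(\eta)=\int_{\mathbb R^v}\mathbf 1_Q(\eta,\zeta)\,p(\eta,\zeta)\,\rho_v(\zeta)\,d\zeta\qquad(\eta\in\mathbb R^u). \tag{4}
$$
For $v=\emptyset$ this means $\mathbf 1_Q\,p$. Every marginal has quadratic growth, because $\rho_v$ has finite second moments. We call $M(Q,p)$ *regular* if all facets of $Q$ are $u$-transversal and $p$ has continuous first derivatives of quadratic growth.

**Proposition 1** *Assume (A4) and (A5). A regular marginal is continuous, and its weak first derivatives exist and are finite linear combinations of marginals. More precisely, for $j\in u$,*
$$
D_jM(Q,p)=M(Q,D_jp)-\sum_F\frac{g_j}{|g_k|}\,M(\Pi_kF,p_F). \tag{5}
$$
*The sum extends over the facets $F$ of $Q$. For each $F$, the vector $g$ is an outer normal, $k\in v$ is an index with $g_k\neq0$, the map $\Pi_k$ deletes the $k$th coordinate, and $p_F$ is the restriction of $p\rho_k$ to $\operatorname{aff}F$, written in the remaining coordinates. Each $p_F$ is continuously differentiable, and $p_F$ and its first derivatives have quadratic growth.*

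*Proof* Fix $\eta_0$. By transversality, the set of $\zeta$ with $(\eta_0,\zeta)\in\partial Q$ lies in finitely many hyperplanes of $\mathbb R^v$. For all other $\zeta$ the integrand in (4) is continuous in $\eta$ at $\eta_0$. Near $\eta_0$ it is dominated by a multiple of $(1+\|\zeta\|^2)\rho_v(\zeta)$. Hence $M(Q,p)$ is continuous.

Since $g_k\ne0$, the map $\Pi_k$ is an affine bijection from $\operatorname{aff}F$ onto $\mathbb R^u\times\mathbb R^{v\setminus\{k\}}$. The assertions on $p_F$ follow because $\rho_k$ and $\rho_k'$ are continuous and bounded. In these coordinates, surface measure on $F$ is $\|g\|/|g_k|$ times Lebesgue measure, and $p\rho_v$ becomes $p_F\,\rho_{v\setminus\{k\}}$.

For a continuously differentiable function $\psi$ with compact support, the divergence theorem gives
$$
\int_QD_j\psi=\sum_F\frac{g_j}{\|g\|}\int_F\psi\,d\sigma .
$$
Take $\psi(\eta,\zeta)=\varphi(\eta)\,p(\eta,\zeta)\,\rho_v(\zeta)\,\chi(\zeta/R)$, where $\varphi\in C_0^\infty(\mathbb R^u)$, $\chi\in C_0^\infty(\mathbb R^v)$ and $\chi(0)=1$. As $j\in u$, the derivative $D_j$ acts only on the first two factors. Letting $R\to\infty$, we obtain from dominated convergence and Fubini's theorem
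$$
\int_{\mathbb R^u}\big(M(Q,p)\,D_j\varphi+M(Q,D_jp)\,\varphi\big)\,d\eta=\sum_F\frac{g_j}{|g_k|}\int_{\mathbb R^u}M(\Pi_kF,p_F)\,\varphi\,d\eta .
$$
This is (5). □

Two applications of Proposition 1 give the main result.

**Theorem 1** *Let $f$ be of the form (2), let (A4)–(A6) hold, and let $\emptyset\ne u\subsetneq\mathfrak D$. Suppose that one of the following holds:*

*(a) $f=f_x$ and (A1)–(A3) are satisfied, or, more generally, $f$ is continuous;*

*(b) every $(d-2)$-dimensional face of every cell is $u$-transversal.*

*Then $f_u$ is continuously differentiable and has all weak derivatives of second order. There is a constant $C$ such that, almost everywhere,*
$$
|D^\alpha f_u(\xi^u)|\le C\,(1+\|\xi^u\|^2)\qquad(|\alpha|\le2). \tag{6}
$$
*These derivatives belong to $\mathcal L_{2,\rho}(\mathbb R^d)$, and $f_u\in\mathcal W^{(1,\dots,1)}_{2,\rho,\mathrm{mix}}(\mathbb R^d)$ if $|u|\le2$.*

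*Proof* By (A6), a line parallel to a coordinate axis meets the boundaries of the cells in finitely many points. Since $-u\ne\emptyset$, it follows that
$$
P_{-u}f=\sum_{\nu\in\mathcal N}M(Q_\nu,p_\nu)
$$
at every point of $\mathbb R^u$. These marginals are regular by (A6), so $P_{-u}f$ is continuous. We claim that for $j\in u$ the weak derivative $D_jP_{-u}f$ is again a finite linear combination of regular marginals.

In case (a), $f$ is continuous, by Lemma 1 or by assumption, and it is piecewise polynomial on every line parallel to the $j$th axis. Integration by parts against $\varphi\in C_0^\infty(\mathbb R^u)$ along such a line therefore produces no jump terms. Multiplying by $\rho_{-u}$ and integrating over the other variables gives $D_jP_{-u}f=\sum_\nu M(Q_\nu,D_jp_\nu)$. These marginals are regular.

In case (b) we use (5). The marginals $M(Q_\nu,D_jp_\nu)$ are regular as before. If $F$ is a facet of $Q_\nu$, then $\Pi_k$ is bijective on $\operatorname{aff}F$, so the facets of $\Pi_kF$ are images of $(d-2)$-dimensional faces of $Q_\nu$. They are $u$-transversal because $\Pi_k$ does not change $\eta$. Thus the marginals $M(\Pi_kF,p_F)$ are regular too, and the claim is proved.

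Now apply Proposition 1 to $D_jP_{-u}f$. This function is continuous, and its weak first derivatives are finite linear combinations of marginals. A continuous function with continuous weak first derivatives is continuously differentiable, as one sees by mollification. Hence $P_{-u}f$ is continuously differentiable, and its weak derivatives up to order two have quadratic growth.

The hypotheses for $u$ imply those for every nonempty $w\subseteq u$, and $P_{\mathfrak D}f$ is constant. By (3), $f_u$ is therefore continuously differentiable and satisfies (6). Square integrability follows from (A4). Finally, let $|u|\le2$ and $\alpha\in\{0,1\}^d$. Then either $|\alpha|\le2$, or $D^\alpha$ involves a variable outside $u$ and $D^\alpha f_u=0$. □

**Remark 1** For $d\ge3$, case (a) covers all terms of first and second order and thus gives [6, Theorem 1]. The statement there does not mention the dimension, but its proof works with $|u|\le d-2$. The term $u=\mathfrak D$ has to be excluded. For $d=2$ and normal $\rho$, the recourse function
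$$
f(\xi)=\min\{y:y\ge\xi_1+\xi_2,\ y\ge-\xi_1-\xi_2\}=|\xi_1+\xi_2|
$$
satisfies (A1)–(A6). Its first order terms are continuously differentiable by Theorem 1, so $f_{\{1,2\}}$ inherits the kink of $f$.

## 5 The geometric condition for discontinuous integrands

The argument in [6] is designed for functions of the form (2) that may have jumps. Two stronger forms of the geometric condition occur there.

**(G1)** For $1\le\ell<d$, the $\ell$ independent equations describing the affine hull of a $(d-\ell)$-dimensional face of a cell can be solved for any $\ell$ of the variables.

**(G2)** Whenever an inequality $\langle g,\xi\rangle\le a$ with $g\ne0$ is valid on a cell and defines a face of positive dimension, $g$ has no zero component.

Condition (G1) is the one shown in [6, Sect. 6] to hold after almost every orthogonal transformation. Condition (G2) is the explanation of the geometric condition given in [6, Sect. 4]. Case (b) of Theorem 1 covers both, without any use of Lemma 1.

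**Corollary 1** *Let $f$ be of the form (2), possibly discontinuous. Assume (A4), (A5) and either (G1) or (G2). Then the conclusions of Theorem 1 hold whenever $1\le|u|\le d-2$.*

*Proof* Each of the two conditions, applied to facets, gives (A6). Under (G1), the equations of a $(d-2)$-dimensional face can be solved for two variables outside $u$. This gives (b).

Under (G2), we show that no cell has a $(d-2)$-dimensional face, so that (b) holds trivially. Suppose that $E$ is such a face, and let $L$ be the linear space parallel to $\operatorname{aff}E$. Choose $\xi_0$ in the relative interior of $E$ so that every facet hyperplane through $\xi_0$, of any cell, contains $E$.

The tangent cones at $\xi_0$ of the cells containing $\xi_0$ then have the form $L+S_\nu$, where the $S_\nu$ are convex sectors that tile the plane $L^\perp$. The cell having $E$ as a face contributes an angle smaller than $\pi$, so there are at least three sectors.

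Choose $0\ne g\in L^\perp$ with $g_1=0$. The line in $L^\perp$ orthogonal to $g$ consists of two rays, so it misses the interior of some sector. Then $g$ or $-g$ defines a face of the corresponding cell of dimension at least $d-2>0$. This contradicts (G2). □

For functions with jumps, (A6) alone is not sufficient.

**Example 1** Let $d\ge3$, let $\rho$ be standard normal, and put $s=\xi_2+\dots+\xi_d$. Let $f$ be the indicator function of $\{s>|\xi_1|\}$. The hyperplanes $s=\pm\xi_1$ cut $\mathbb R^d$ into four cells that satisfy (A6). Their common face $\{\xi_1=s=0\}$ is not $\{1\}$-transversal, and
$$
P_{-\{1\}}f(\xi_1)=\frac1{\sqrt{2\pi}}\int_{|\xi_1|/\sqrt{d-1}}^\infty e^{-\tau^2/2}\,d\tau
$$
is not differentiable at $0$. Hence $f_{\{1\}}$ is not differentiable at $0$ either.

## 6 Conclusions

Under (A4) and (A5), the smoothness of low order ANOVA terms of a piecewise linear-quadratic function comes down to formula (5). For a continuous function, a condition on the facets gives two weak derivatives. In the presence of jumps, it suffices to add a condition on the faces of codimension two. The QMC error bound in [6, Theorem 2] also assumes membership in a differently weighted tensor product space, and we have not addressed that assumption.
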